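\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}

\title{A short proof of input-to-state stability w.r.t.~attractors of dissipative reaction-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small{\noindent
We give a short proof, without Lyapunov functions, of a theorem of Dashkovskiy, Kapustyan and Schmid: scalar reaction-diffusion equations on a smooth bounded domain, with Dirichlet boundary conditions, a dissipative one-sided Lipschitz nonlinearity of polynomial growth and a bounded additive disturbance, are locally input-to-state stable in $L^2$ w.r.t.~the undisturbed global attractor. One more energy estimate yields global input-to-state stability under the same assumptions.
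}
\end{abstract}

\section{Introduction}

The subject of this note is the reaction-diffusion equation
\begin{align} \label{eq:rd}
\begin{split}
\partial_t y(t,\zeta) &= \Delta y(t,\zeta) + g(y(t,\zeta)) + h(\zeta) u(t) \qquad (\zeta \in \Omega) \\
y(t,\zeta) &= 0 \qquad (\zeta \in \partial \Omega),
\end{split}
\end{align}
driven by a disturbance $u \in \mathcal{U} := L^{\infty}([0,\infty),\R)$. Here $\Omega \subset \R^d$ is a smooth bounded domain, $h \in X := L^2(\Omega,\R)$, and $g$ is a dissipative $C^1$ function of polynomial growth whose derivative is bounded above (Condition~\ref{cond}). The Chafee--Infante nonlinearity $g(r) = r - r^3$ is an example. For $u = 0$ the equation has a global attractor $\Theta \subset X$, which in general contains more than one point.
\smallskip

Dashkovskiy, Kapustyan and Schmid~\cite{DKS} (Theorem~3.3) proved that, under these assumptions, \eqref{eq:rd} is locally input-to-state stable w.r.t.~$\Theta$. This means that for some $\beta \in \mathcal{KL}$ and $\gamma \in \mathcal{K}$ the distance $\norm{y(t)}_{\Theta}$ from the solution to the attractor obeys
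\begin{align} \label{eq:iss}
\norm{y(t)}_{\Theta} \le \beta(\norm{y(0)}_{\Theta},t) + \gamma(\norm{u}_{\infty}) \qquad (t \ge 0)
\end{align}
whenever $\norm{y(0)}_{\Theta}$ and $\norm{u}_{\infty}$ are small enough. Their proof first obtains a $\mathcal{KL}$ estimate for the undisturbed equation from an abstract characterization theorem. It then builds a Lipschitz Lyapunov function as an infinite series in the manner of~\cite{Henry}, estimates its Dini derivative along disturbed solutions, and concludes with invariant sublevel sets and a comparison principle.
\smallskip

We prove the same theorem without any of these steps (Theorem~\ref{thm:local}). To estimate $y(t)$, we switch off the disturbance at an earlier time $t-\tau$. The resulting undisturbed solution approaches $\Theta$ during the remaining time $\tau$, and Gr\"onwall's lemma bounds the error. Optimizing over $\tau$ gives, for small data,
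\begin{align} \label{eq:idea}
\norm{y(t)}_{\Theta} \le \gamma\big( \e^{-t} \norm{y(0)}_{\Theta} + \norm{u}_{\infty} \big),
\qquad
\gamma(r) := \inf_{\tau \ge 0} \big( a_1(\tau) + \e^{(\mu+1)\tau} r \big).
\end{align}
In this formula, $a_1(\tau) \to 0$ measures how fast $\Theta$ attracts its unit neighborhood and $\mu$ is the Gr\"onwall exponent. The weight $\e^{-t}$ lets us treat $\tau > t$ on the same footing as $\tau \le t$. So the one function $\gamma$ accounts for stability, decay and gain together, and not even the stability of $\Theta$ for $u=0$ has to be shown beforehand. With the usual dissipative estimate added, the argument gives~\eqref{eq:iss} for all initial values in $X$ and all $u \in \mathcal{U}$ (Theorem~\ref{thm:global}). This answers the question about semi-global input-to-state stability posed in~\cite{DKS}.
\smallskip

The underlying ideas have a long history. That uniform asymptotic stability is robust against small persistent disturbances is the Malkin--Gorshin theorem on total stability (see~\cite{Hahn}). Input-to-state versions can be found in~\cite{SoWa} and~\cite{Mi16} for equilibria and in~\cite{Gr} for attracting sets in finite dimensions. Balancing an attraction rate against a finite-time error is the classical way to estimate the distance between perturbed and unperturbed attractors; we take it from Babin and Vishik~\cite{BaVi}, see also~\cite{ArBeCa}. Writing $\mathcal{KL}$ bounds in terms of $\mathcal{K}_{\infty}$ functions and the factor $\e^{-t}$ goes back to Sontag~\cite{So}.

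For equation~\eqref{eq:rd}, the closest work besides~\cite{DKS} is~\cite{SKD}. There, a finite-time comparison of disturbed and undisturbed solutions gives the upper semicontinuity of the attractors of certain set-valued semiprocesses, and from it asymptotic gain and practical stability results. Related results for other equations and phase spaces appear in~\cite{DaKa} and~\cite{KKSK}. Another general route to~\eqref{eq:iss} is to verify a uniform asymptotic gain property, bounded reachability sets and robust invariance, and then to invoke the characterizations in~\cite{MiWi} and~\cite{Mi19} (Propositions~III.4 and~IV.1). Our contribution is the observation that the balancing argument, arranged as in~\eqref{eq:idea}, delivers the whole estimate~\eqref{eq:iss} by itself. None of the stability results just mentioned is used below.
\smallskip

Our notation follows~\cite{DKS}. We write $\R^+_0 := [0,\infty)$, $\norm{\cdot}$ for the $L^2(\Omega)$ norm, and $\norm{x}_{\Theta} := \inf_{\theta \in \Theta} \norm{x-\theta}$. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions $\R^+_0 \to \R^+_0$ that vanish at $0$, and $\mathcal{K}_{\infty}$ of its unbounded members. A continuous function $\beta: \R^+_0 \times \R^+_0 \to \R^+_0$ is of class $\mathcal{KL}$ if $\beta(\cdot,t) \in \mathcal{K}$ for each $t \ge 0$ and $\beta(r,\cdot)$ decreases strictly to $0$ for each $r > 0$.

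\section{Some preliminaries}

This section fixes the setting and proves the one differential inequality on which the local result rests. The assumptions are those of~\cite{DKS}, except that $h = 0$ is allowed.

\begin{cond} \label{cond}
\begin{itemize}
\item[(i)] $d \in \N$, $p \in [2,\infty)$, and $\Omega \subset \R^d$ is a bounded domain whose boundary is smooth.
\item[(ii)] $h \in X$, $g \in C^1(\R,\R)$ and, with positive constants $\alpha_1, \alpha_2, \kappa, \lambda$,
\begin{align} \label{eq:g}
-\kappa - \alpha_1 |r|^p \le g(r)r \le \kappa - \alpha_2 |r|^p
\qquad \text{and} \qquad g'(r) \le \lambda \qquad (r \in \R).
\end{align}
\end{itemize}
\end{cond}

Let $q := p/(p-1)$. A \emph{global weak solution} of~\eqref{eq:rd} starting at time $s \ge 0$ is an element $y$ of
\begin{align*}
W_s := C([s,\infty),X) \cap L^2_{\mathrm{loc}}([s,\infty),H^1_0(\Omega)) \cap L^p_{\mathrm{loc}}([s,\infty),L^p(\Omega))
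\end{align*}
that satisfies the differential equation in the sense of distributions. For such a $y$, both $g(y)$ and $hu$ lie in $L^q_{\mathrm{loc}}([s,\infty),L^q(\Omega))$, because $|g(r)| \le C(1+|r|^{p-1})$ by~\eqref{eq:g} and because $q \le 2$.

We quote three textbook facts, valid under Condition~\ref{cond}. The first and the third provide the objects that the theorem speaks about, and the second justifies testing an equation with its solution.

\begin{itemize}
\item[(F1)] \emph{Well-posedness} (\cite{ChVi}; Section~2 of~\cite{VaKa}). For all $s \ge 0$, $z \in X$ and $u \in \mathcal{U}$, there is exactly one global weak solution $S_u(\cdot,s,z)$ with value $z$ at time $s$. In particular, $S_u(t,0,z) = S_u(t,s,S_u(s,0,z))$ for $0 \le s \le t$.

\item[(F2)] \emph{Energy identity} (Theorem~II.1.8 of~\cite{ChVi}). If $w \in W_0$ satisfies $\partial_t w = \Delta w + f$ in the sense of distributions with $f \in L^q_{\mathrm{loc}}(\R^+_0,L^q(\Omega))$, then $\norm{w}^2$ is locally absolutely continuous and, almost everywhere,
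\begin{align*}
\big(\norm{w}^2\big)' = -2\norm{\nabla w}^2 + 2\int_{\Omega} f w \d\zeta.
\end{align*}

\item[(F3)] \emph{Global attractor} (Theorem~11.4 of~\cite{Robinson}). There is a unique nonempty compact set $\Theta \subset X$ such that $S_0(t,0,\Theta) = \Theta$ for all $t \ge 0$ and $\sup_{z \in B} \norm{S_0(t,0,z)}_{\Theta} \to 0$ as $t \to \infty$ for all bounded $B \subset X$.
\end{itemize}

The following standard continuous-dependence estimate is a variant of Lemma~2.5 of~\cite{DKS}.

\begin{lm} \label{lm:gronwall}
Assume Condition~\ref{cond} and put $\mu := \lambda + \norm{h}$. For all $x_0 \in X$ and $u \in \mathcal{U}$, the solution $x(t) := S_u(t,0,x_0)$ satisfies
\begin{align}
\norm{x(t)}_{\Theta} &\le \e^{\mu t} \big( \norm{x_0}_{\Theta} + \norm{u}_{\infty} \big) && (t \ge 0), \label{eq:from-start}\\
\norm{x(t)}_{\Theta} &\le \norm{S_0(\tau,0,x(t-\tau))}_{\Theta} + \e^{\mu \tau} \norm{u}_{\infty} && (0 \le \tau \le t). \label{eq:switch-off}
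\end{align}
\end{lm}

\begin{proof}
Fix $s \ge 0$ and $z \in X$, and let $w(\tau) := x(s+\tau) - S_0(\tau,0,z)$. Since $g' \le \lambda$, we have $(g(r_1)-g(r_2))(r_1-r_2) \le \lambda (r_1-r_2)^2$ for all $r_1, r_2 \in \R$. Subtracting the two equations and applying~(F2), we thus get
\begin{align*}
\big(\norm{w}^2\big)' \le 2\lambda \norm{w}^2 + 2 \norm{h} \norm{u}_{\infty} \norm{w} \le 2\mu \big( \norm{w}^2 + \norm{u}_{\infty}^2 \big)
\end{align*}
almost everywhere. Gr\"onwall's lemma, applied to $\norm{w}^2 + \norm{u}_{\infty}^2$, gives
\begin{align*}
\norm{x(s+\tau) - S_0(\tau,0,z)} \le \e^{\mu \tau} \big( \norm{x(s)-z} + \norm{u}_{\infty} \big) \qquad (\tau \ge 0).
\end{align*}
For~\eqref{eq:from-start}, choose $s = 0$, $\tau = t$ and $z \in \Theta$, note that $S_0(t,0,z) \in \Theta$, and take the infimum over $z$. For~\eqref{eq:switch-off}, choose $s = t-\tau$ and $z = x(s)$.
\end{proof}

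We measure the attraction of the $R$-neighborhood of $\Theta$, for $R > 0$, by
\begin{align} \label{eq:a}
a_R(\tau) := \sup \big\{ \norm{S_0(\tau,0,z)}_{\Theta} : z \in X, \ \norm{z}_{\Theta} \le R \big\} \qquad (\tau \ge 0).
\end{align}
This is finite by~\eqref{eq:from-start} with $u=0$, and it tends to $0$ as $\tau \to \infty$ by~(F3).

\section{Local and global input-to-state stability results}

We now turn to the stability estimates. All our comparison functions come from the following elementary observation.

\begin{lm} \label{lm:gamma}
Let $a: \R^+_0 \to \R^+_0$ and $b: \R^+_0 \to [1,\infty)$ be functions with $\inf a = 0$. Then
\begin{align*}
\gamma(r) := \inf_{\tau \ge 0} \big( a(\tau) + b(\tau) r \big) \qquad (r \ge 0)
\end{align*}
defines a concave, subadditive function of class $\mathcal{K}_{\infty}$.
\end{lm}

\begin{proof}
As an infimum of affine functions, $\gamma$ is concave. Since $\gamma(0) = 0$, it is therefore subadditive. Together with $b \ge 1$, this gives
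\begin{align*}
\delta \le \gamma(r+\delta) - \gamma(r) \le \gamma(\delta) \qquad (r,\delta \ge 0).
\end{align*}
By the left inequality, $\gamma$ is strictly increasing and unbounded. By the right one it is continuous, because $\limsup_{\delta \to 0+} \gamma(\delta) \le \inf a = 0$.
\end{proof}

This is all we need for the theorem of Dashkovskiy, Kapustyan and Schmid.

\begin{thm} \label{thm:local}
Assume Condition~\ref{cond}, and let $\Theta$ be the global attractor of $S_0$. Then there are $\beta \in \mathcal{KL}$, $\gamma \in \mathcal{K}_{\infty}$ and $r_0 > 0$ such that
\begin{align} \label{eq:claim}
\norm{S_u(t,0,x_0)}_{\Theta} \le \beta(\norm{x_0}_{\Theta},t) + \gamma(\norm{u}_{\infty}) \qquad (t \ge 0)
\end{align}
whenever $x_0 \in X$ and $u \in \mathcal{U}$ satisfy $\norm{x_0}_{\Theta} \le r_0$ and $\norm{u}_{\infty} \le r_0$.
\end{thm}

\begin{proof}
Define
\begin{align*}
\gamma(r) := \inf_{\tau \ge 0} \big( a_1(\tau) + \e^{(\mu+1)\tau} r \big)
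\qquad \text{and} \qquad
\beta(r,t) := \gamma(\e^{-t} r).
\end{align*}
By Lemma~\ref{lm:gamma} we have $\gamma \in \mathcal{K}_{\infty}$, and hence $\beta \in \mathcal{KL}$. Choose $r_0 \in (0,1)$ with $\gamma(2r_0) < 1$. Given $x_0$ and $u$ as in the statement, write
\begin{align*}
x(t) := S_u(t,0,x_0) \qquad \text{and} \qquad \rho(t) := \e^{-t} \norm{x_0}_{\Theta} + \norm{u}_{\infty} \le 2 r_0.
\end{align*}

Consider a time $t \ge 0$ such that $\norm{x(s)}_{\Theta} \le 1$ for all $s \in [0,t]$. By~\eqref{eq:switch-off} and~\eqref{eq:from-start}, respectively,
\begin{align*}
\norm{x(t)}_{\Theta} &\le a_1(\tau) + \e^{\mu\tau} \rho(t) && \text{if } 0 \le \tau \le t, \\
\norm{x(t)}_{\Theta} &\le \e^{(\mu+1)t} \rho(t) \le \e^{(\mu+1)\tau} \rho(t) && \text{if } \tau > t.
\end{align*}
So $\norm{x(t)}_{\Theta} \le a_1(\tau) + \e^{(\mu+1)\tau} \rho(t)$ for every $\tau \ge 0$, that is,
\begin{align} \label{eq:key}
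\norm{x(t)}_{\Theta} \le \gamma(\rho(t)).
\end{align}

The continuous function $\norm{x(\cdot)}_{\Theta}$ starts below $1$. It never reaches $1$, for at the first such time~\eqref{eq:key} would give $1 \le \gamma(2r_0) < 1$. Hence~\eqref{eq:key} holds for all $t \ge 0$, and~\eqref{eq:claim} follows from the subadditivity of $\gamma$.
\end{proof}

The proof of the result of~\cite{DKS} is now complete. Smallness of the data served only to keep $x(t-\tau)$ in a fixed bounded set. If we use the dissipativity of the equation for this purpose, the restriction disappears.

\begin{thm} \label{thm:global}
Assume Condition~\ref{cond}, let $\Theta$ be the global attractor of $S_0$, and let $2c > 0$ be the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$. Then there is a concave $\gamma \in \mathcal{K}_{\infty}$ such that
\begin{align} \label{eq:global}
\norm{S_u(t,0,x_0)}_{\Theta} \le \gamma\big( \e^{-ct} \norm{x_0}_{\Theta} \big) + \gamma(\norm{u}_{\infty}) \qquad (t \ge 0)
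\end{align}
for all $x_0 \in X$ and all $u \in \mathcal{U}$. In particular, \eqref{eq:rd} is globally input-to-state stable w.r.t.~$\Theta$.
\end{thm}

\begin{proof}
Write $x(t) := S_u(t,0,x_0)$ and, this time, $\rho(t) := \e^{-ct} \norm{x_0}_{\Theta} + \norm{u}_{\infty}$. From~(F2), the bound $g(r)r \le \kappa$ and the inequalities of Poincar\'e and Young, we obtain
\begin{align*}
\big(\norm{x}^2\big)' &\le -4c \norm{x}^2 + 2\kappa|\Omega| + 2\norm{h}\norm{u}_{\infty}\norm{x} \\
&\le -2c\norm{x}^2 + 2\kappa|\Omega| + \norm{h}^2\norm{u}_{\infty}^2/(2c)
\end{align*}
almost everywhere. By Gr\"onwall's lemma,
\begin{align*}
\norm{x(t)} \le \e^{-ct}\norm{x_0} + (\kappa|\Omega|/c)^{1/2} + \norm{h}\norm{u}_{\infty}/(2c).
\end{align*}
As $\norm{\cdot}$ and $\norm{\cdot}_{\Theta}$ differ by at most $m := \max_{\theta \in \Theta} \norm{\theta}$, it follows that
\begin{align} \label{eq:dissip}
\norm{x(t)}_{\Theta} \le R \max\{1,\rho(t)\} \qquad (t \ge 0),
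\end{align}
where $R := 1 + 2m + (\kappa|\Omega|/c)^{1/2} + \norm{h}/(2c)$ is independent of $x_0$ and $u$. We claim that
\begin{align} \label{eq:key-global}
\norm{x(t)}_{\Theta} \le a_R(\tau) + R \e^{(\mu+c)\tau} \rho(t) \qquad (t,\tau \ge 0).
\end{align}
There are three cases.
\begin{itemize}
\item If $\tau > t$, then~\eqref{eq:from-start} gives $\norm{x(t)}_{\Theta} \le \e^{(\mu+c)t}\rho(t) \le \e^{(\mu+c)\tau}\rho(t)$.
\item If $\tau \le t$ and $\rho(t-\tau) \le 1$, then $\norm{x(t-\tau)}_{\Theta} \le R$ by~\eqref{eq:dissip}, and~\eqref{eq:switch-off} gives $\norm{x(t)}_{\Theta} \le a_R(\tau) + \e^{\mu\tau}\rho(t)$.
\item If $\tau \le t$ and $\rho(t-\tau) > 1$, then $\max\{1,\rho(t)\} \le \rho(t-\tau) \le \e^{c\tau}\rho(t)$, and~\eqref{eq:dissip} gives $\norm{x(t)}_{\Theta} \le R\e^{c\tau}\rho(t)$.
\end{itemize}
This proves~\eqref{eq:key-global}. Taking the infimum over $\tau$, we find $\norm{x(t)}_{\Theta} \le \gamma(\rho(t))$, where $\gamma$ is the function from Lemma~\ref{lm:gamma} with $a := a_R$ and $b(\tau) := R\e^{(\mu+c)\tau}$. Its subadditivity yields~\eqref{eq:global}.
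\end{proof}

In both theorems, the gain is expressed through the attraction rate~\eqref{eq:a}, for which we claim no explicit bound. Whenever such a bound is available, it carries over to $\gamma$. Suppose, for instance, that $a_1(\tau) \le M\e^{-\nu\tau}$ for all $\tau \ge 0$ with some $M, \nu > 0$. Choosing $\tau$ with $\e^{-(\nu+\mu+1)\tau} = r$, we see that the gain in Theorem~\ref{thm:local} satisfies $\gamma(r) \le (M+1)\, r^{\nu/(\nu+\mu+1)}$ for $0 < r \le 1$. This is the kind of H\"older bound familiar from the perturbation theory of attractors~\cite{BaVi}.

\end{document}
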